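# Online Learning Under Window Budgets With Additive Regret and Violation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner facing adversarial costs cannot both respect a long-term budget and compete with the best action that respects it. The usual remedy is to compete with actions that meet the budget in every window of $K$ rounds. For convex problems with horizon $T$, known methods bound the larger of regret and violation by $\tilde O(\sqrt{KT})$ at best. We show that the minimax rate is instead $\tilde\Theta(\sqrt T+K)$. Our policy, follow the debt-adjusted leader (FDAL), has regret $8\sqrt T$ and violation $O((\sqrt T+K)\log T)$, in any dimension and without a Slater condition. Given a safe action, it never exceeds the budget and has optimal regret $O(\sqrt T+K)$. When $K$ is unknown, a variant meets the total budget with regret $O(\sqrt T+K\log K)$ for all $K$ simultaneously, and the logarithm cannot be removed. We apply FDAL to constrained bandits with expert advice and to the aggregation of online conformal predictors.

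## I. Introduction

### A. Motivation

An advertiser has a spending limit, a transmitter has a power limit, and a set predictor may miss only a given fraction of labels. In each case, the learner should keep its cumulative cost within budget while performing nearly as well as a good fixed decision.

Mannor, Tsitsiklis, and Yu [1] proved that this is impossible against an adversary if the comparator need only meet the budget over the whole horizon. Requiring the comparator to meet it in every round restores $\sqrt T$ rates. However, a single expensive round then disqualifies a decision.

Liakopoulos et al. [2] interpolated between these cases with the *$K$-benchmark*, which meets the budget in every window of $K$ rounds. They showed that learning is possible for $K=o(T)$, but did not determine the optimal rate. We determine it here. In particular, windows of length up to $\sqrt T$ turn out to be essentially free.

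### B. Related Work

*Long-term constraints.* Primal-dual methods for this setting go back to [3], [4]. For $K=1$, Sinha and Vaze [5] obtain regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$. Their violation measure is stricter than ours, since it allows no cancellation between rounds.

*Window benchmarks.* The COLD algorithm [2] has regret $O(KT/V+\sqrt T)$ and violation $O(\sqrt{VT})$ for a tuning parameter $V$. Balancing the two gives $K^{1/3}T^{2/3}$. Applying [5] to blocks of $K$ rounds improves both to $\tilde O(\sqrt{KT})$. At $K=\sqrt T$, these rates are $T^{5/6}$ and $T^{3/4}$, whereas ours is $\tilde O(T^{1/2})$.

*Pacing benchmarks.* Braverman et al. [6] study bandits with knapsacks against strategies whose spending is nearly even. When the comparator may change in every window, they obtain the tight rate $\tilde\Theta(T/\sqrt K+\sqrt{KT})$. The closest work is their follow-up [7]. Our understanding, which we could not check against its full text, is that it obtains regret $O((B+\sqrt T)\sqrt{\ln M})$ under full information against $M$ experts whose spending stays within $B$ of a schedule. We claim no novelty for that special case. Our results concern dimension-free convex problems, the absence of a safe action, unknown windows, and bandit feedback.

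*Techniques.* We use the standard potential analysis of follow-the-regularized-leader and the implicit-exploration estimator [8]. Paying for a larger multiplier out of past gains resembles reward doubling [9]. Moving to a safe action just before a budget could be exceeded is standard for knapsack problems, and we use this rule in the form given by Naram et al. [10].

### C. Contributions

The following rates are for a fixed number of constraints and, where a safe action is assumed, a fixed safety margin.

- Without a safe action, FDAL has regret $O(\sqrt T)$, independently of $K$, and violation $O((\sqrt T+K)\log T)$. The regret is optimal, and the violation is optimal up to the logarithm. Thus the trade-off in [2] is not inherent.
- With a safe action and no violation allowed, the minimax regret is $\Theta(\sqrt T+K)$.
- With a safe action and one constraint, a single policy meets the total budget and has regret $O(\sqrt T+K\log K)$ for every $K$. This price of adaptation is necessary for $T^{1/2+\epsilon}\le K\le T/\ln T$.
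- For finite expert classes, the additive dependence persists under bandit feedback.

## II. Problem Formulation

### A. Setting

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. Let $\psi:\mathcal X\to[0,D^2]$, with $D\ge1$, be continuous and 1-strongly convex with respect to a norm $\|\cdot\|$. In the *Euclidean setting*, $\mathcal X$ lies in the unit ball, $\psi(x)=\|x\|_2^2/2$, and $D=1$.

In round $t\in[T]$, where $T\ge2$, the learner selects $x_t\in\mathcal X$. It then observes a loss function $f_t$ and $m$ cost functions $g_t=(g_{t,1},\dots,g_{t,m})$. These functions are convex and 1-Lipschitz, take values in $[-1,1]$, and are otherwise arbitrary. Costs are measured net of the per-round allowance, so a positive value means overspending. Vector inequalities are coordinatewise, and $[a]_+=\max\{a,0\}$.

### B. Design Criteria

Define the regret and the violation as
$$
\operatorname{Reg}_T(u)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr),\qquad
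\operatorname{Vio}_T=\max_{t\le T,\;j\le m}\Bigl[\sum_{\tau=1}^t g_{\tau,j}(x_\tau)\Bigr]_+ .
$$
For $K\in[T]$, the comparator class of [2] is
$$
\mathcal C_K=\Bigl\{u\in\mathcal X:\ \sum_{\tau=t}^{t+K-1}g_\tau(u)\le0\ \text{ for all }t\in[T-K+1]\Bigr\}.
$$
Some results assume a *safe action with margin* $\rho\in(0,1]$. This is a known point $x^\circ\in\mathcal X$ such that $g_{t,j}(x^\circ)\le-\rho$ for all $t$ and $j$.

We treat $\mathcal C_K$ as one instance of a more general structure. A *debt record of size* $B\ge1$ consists of nonempty compact convex sets $\mathcal X=\mathcal X_0\supseteq\dots\supseteq\mathcal X_T$ and maps $Z_t:\mathcal X_t\to[0,B]^m$ with three properties:

- The pair $(\mathcal X_t,Z_t)$ is known after round $t$.
- Each coordinate of $Z_t$ is convex and $B$-Lipschitz.
- For every $t\ge1$ and $x\in\mathcal X_t$,
$$
Z_t(x)\ge Z_{t-1}(x)+g_t(x). \tag{1}
$$

The set $\mathcal X_t$ contains the comparators that are still eligible, and $Z_t(x)$ accounts for the overspending that $x$ has yet to repay. The goal is to compete with every $u\in\mathcal X_T$.

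### C. Examples

*1) Window Budgets.* Suppose that $\mathcal C_K\neq\emptyset$. Divide time into consecutive episodes of $K$ rounds. Let $\mathcal X_t$ contain the points whose total cost is nonpositive in every episode completed by time $t$, and set
$$
Z_{t,j}(x)=K+\sum_{\tau=K\lfloor t/K\rfloor+1}^{t}g_{\tau,j}(x). \tag{2}
$$
Within an episode, (1) holds with equality. At the end of an episode, it holds by the definition of $\mathcal X_t$. This is a debt record of size $2K$, and $\mathcal C_K\subseteq\mathcal X_T$.

*2) Experts With Bounded Bursts.* Let $\mathcal X$ be the simplex over $M$ experts, with linear losses and costs. Use the $\ell_1$ norm, $\psi(x)=\ln M+\sum_i x(i)\ln x(i)$, and $D^2=\ln(eM)$.

Expert $i$ has *burst at most* $B$ if $\sum_{t\in I}g_{t,j}(e_i)\le B$ for every interval $I$ and every $j$. Suppose that some expert has this property. Define
$$
W_{0,j}(i)=0,\qquad W_{t,j}(i)=[W_{t-1,j}(i)+g_{t,j}(e_i)]_+ .
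$$
Discard expert $i$ once some $W_{t,j}(i)$ exceeds $B$. Let $\mathcal X_t$ be the simplex over the remaining experts, and let $Z_{t,j}(x)=\sum_i x(i)W_{t,j}(i)$. This is a debt record of size $B$, and it retains every expert with burst at most $B$.

## III. Learning With Additive Regret and Violation Guarantees

A primal-dual method charges the cost of round $t$ at the multiplier in force in that round. A comparator may then overspend at one price and repay at another. The discrepancy can be $K$ times the total movement of the multiplier, which leads to the product $\sqrt{KT}$.

FDAL instead values each comparator's entire debt at the current price. This adds a nonconvex term to the objective. Because debts are $B$-Lipschitz, the negative curvature does not grow with time, and the regularizer can absorb it.

The policy runs in phases, while the debt record is maintained throughout. Let
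$$
H=D\bigl(\sqrt T+B\sqrt{\ln(em)}\bigr),\qquad \Lambda_0=D\sqrt T/H\le1. \tag{3}
$$
A phase has a penalty $\Lambda\ge\Lambda_0$, which determines
$$
\eta=\frac{D^2}{\Lambda H},\qquad \beta=\frac1{2\eta\Lambda B^2},\qquad
\phi(y)=\frac\Lambda\beta\ln\frac{1+\sum_{j=1}^m e^{\beta y_j}}{m+1}.
$$
Suppose that the phase begins after round $s$. For $t\ge s$, let $Q_t=\sum_{\tau=s+1}^t g_\tau(x_\tau)$ be the learner's cost in the phase. FDAL plays
$$
x_{t+1}=\arg\min_{x\in\mathcal X_t}\Psi_t(x),\qquad
\Psi_t(x)=\sum_{\tau=s+1}^t f_\tau(x)+\frac{\psi(x)}\eta-\phi\bigl(Q_t-Z_t(x)\bigr). \tag{4}
$$
The phase is *completed* as soon as $\max_jQ_{t,j}\ge16H$.

**Lemma 1.** *The objective in (4) is strongly convex. At every time $t$ of the phase and for every $u\in\mathcal X_t$,*
$$
\sum_{\tau=s+1}^t\bigl(f_\tau(x_\tau)-f_\tau(u)\bigr)+\Lambda\Bigl[\max_jQ_{t,j}\Bigr]_+\le8\Lambda H. \tag{5}
$$

*Proof:* See Appendix A. ∎

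By (5), a completed phase has regret at most $-8\Lambda H$. This gain can pay either for a doubled penalty or for a period of safe play.

**Theorem 1.** *Given a debt record of size $B$, run consecutive phases with penalties $\Lambda_0,2\Lambda_0,4\Lambda_0,\dots$. Then, for every $u\in\mathcal X_T$,*
$$
\operatorname{Reg}_T(u)\le8D\sqrt T,\qquad \operatorname{Vio}_T\le17H\log_2T .
$$

**Theorem 2.** *Suppose also that a safe action with margin $\rho$ is available. Use $\Lambda=5/\rho$ in every phase, and precede each phase by $\lceil17H/\rho\rceil$ plays of $x^\circ$. Then, for every $u\in\mathcal X_T$,*
$$
\operatorname{Reg}_T(u)\le76H/\rho,\qquad \operatorname{Vio}_T=0 .
$$

*Proof of both theorems:* See Appendix B. ∎

Both policies are deterministic and the guarantees hold for every sequence. They therefore also hold against adaptive adversaries.

## IV. Applications

### A. Window Budgets

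In the Euclidean setting, the record (2) gives $H=\sqrt T+2K\sqrt{\ln(em)}$. Theorems 1 and 2 then yield the first two upper bounds announced in Section I-C, with no dependence on $d$.

These policies need to know $K$. To remove this requirement, we optimize jointly over the action, the price of debt, and a distribution on window lengths. Each length contributes curvature in the price in proportion to its weight. Long windows therefore do not slow the learner until they receive weight.

**Theorem 3.** *Consider the Euclidean setting with $m=1$ and a safe action with margin $\rho$. There is a deterministic policy that ensures $\sum_{t=1}^Tg_t(x_t)\le0$ and, simultaneously for all $K\in[T]$ and $u\in\mathcal C_K$,*
$$
\operatorname{Reg}_T(u)\le\frac{4\sqrt T+150K\ln(eK)}\rho .
$$

*Proof:* See Appendix C, which also specifies the policy. ∎

### B. Experts With Bounded Bursts

*Bandit feedback.* Suppose that there are $N$ arms. In round $t$, each expert $i\in[M]$ announces a distribution $\xi_t^i$ on the arms. Arm $a$ has loss $\ell_t(a)\in[0,1]$ and consumptions $c_{t,j}(a)\in[0,1]$. All of these may depend on the past. The allowances $b_j\in[0,1]$ are known.

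The learner draws an arm $A_t$ and observes only that arm's loss and consumptions. The burst of expert $i$ is defined through its costs $\langle\xi_t^i,c_{t,j}\rangle-b_j$.

**Theorem 4.** *Given $B\ge1$ and $\delta\in(0,1)$, let $\iota=\ln((m+2)T^2/\delta)$. There is a policy with the following property for each fixed expert $i$. With probability at least $1-\delta$, if $i$ has burst at most $B$, then*
$$
\sum_{t=1}^T\bigl(\ell_t(A_t)-\langle\xi_t^i,\ell_t\rangle\bigr)=O\bigl(\sqrt{NT(\ln M+\iota)}\bigr),
$$
$$
\max_{t,j}\sum_{\tau\le t}\bigl(c_{\tau,j}(A_\tau)-b_j\bigr)
=O\Bigl(\bigl(\sqrt{NT\iota}+B\bigr)\sqrt{\ln(eM)\ln(em)}\,\ln(NT)\Bigr).
$$

*Proof:* See Appendix D. ∎

An expert whose costs are nonpositive in conditional expectation has burst $\tilde O(\sqrt T)$ with high probability, by Azuma's inequality. The $\tilde O(\sqrt T)$ rate for stochastic constraints thus follows from this adversarial guarantee. A bound of order $\sqrt{BT}$ would give only $T^{3/4}$.

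*Aggregating conformal predictors.* Adaptive conformal inference [11] with target $\alpha$ and step $\gamma$ updates $\alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}_t)$, and its iterates stay in $[-\gamma,1+\gamma]$. Its cost $\mathrm{err}_t-\alpha$ therefore has burst at most $2+1/\gamma$.

Take $M\ge2$ such predictors with steps at least $T^{-1/2}$, and let the loss be the normalized set size. Add the full label set as a safe expert, with $\rho=\alpha$. Output the full set for $\lceil(1+\sqrt{2T\ln T})/\alpha\rceil$ rounds, and then sample experts from the policy of Theorem 2. As in [10], fall back on the full set if one more miss would exceed the budget, and keep it until the end.

At most $\alpha t$ labels are missed by each time $t$, for every realization. By the maximal Azuma inequality, the fallback occurs with probability at most $1/T$. The expected total size therefore exceeds that of the best predictor by $O(\sqrt{T\ln M}/\alpha)$.

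## V. Lower Bounds

Consider the Euclidean setting with $m=1$, and fix a possibly randomized policy. Suppose that $R_1,R_K,V\ge0$ satisfy the following on every sequence fixed in advance:

- the expected regret is at most $R_1$ against $\mathcal C_1$ and at most $R_K$ against $\mathcal C_K$;
- $\mathbb E\sum_{t=1}^Tg_t(x_t)\le V$ whenever $\mathcal C_1\ne\emptyset$.

Only the final cumulative cost is constrained, so the bounds apply to the settings of Theorems 1–3.

**Theorem 5.**

*(a) There is a domain in $\mathbb R^2$ on which, for $K\ge2$ and every integer $1\le q\le T/K$,*
$$
R_K\ge\frac q6\Bigl\lfloor\frac K2\Bigr\rfloor-4^q(R_1+V). \tag{6}
$$
*This holds even if the guarantees are required only for sequences in which a given action is safe with margin $1/2$.*

*(b) On the unit ball of $\mathbb R^{T+1}$, one has $V\ge\sqrt{T/8}-R_1/(2\sqrt T)$.*

*Proof:* See Appendix E. ∎

Since $\mathcal C_1\subseteq\mathcal C_K$, we may take $R_1\le R_K$. With $q=1$, (6) then gives
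$$
5R_K+4V\ge\lfloor K/2\rfloor/6 .
$$
The classical $\Omega(\sqrt T)$ regret bound also applies, by taking $g_t\equiv-1$. Hence Theorem 2 is optimal for fixed $m$ and fixed $\rho\le1/2$.

Together with part (b), the same inequality shows that regret $O(\sqrt T)$ forces a dimension-free violation bound of $\Omega(\sqrt T+K)$. Hence Theorem 1 is optimal up to one logarithm.

Finally, suppose that $V=0$ and $R_1\le C\sqrt T$ for a constant $C\ge1$, as in Theorem 3. For fixed $\epsilon>0$ and $T^{1/2+\epsilon}\le K\le T/\ln T$, choose $q=\lfloor\log_4(K/(C\sqrt T))\rfloor$. For large $T$, (6) gives $R_K=\Omega(K\log K)$. Not knowing the window length therefore has a real cost, and Theorem 3 matches it in this range.

## VI. Conclusion

The window length of the $K$-benchmark enters the minimax rate additively. With a safe action, the optimal regret is $\Theta(\sqrt T+K)$. Without one, the dependence on $K$ can be confined to the violation. Not knowing $K$ costs a logarithmic factor for long windows.

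We have not determined the exact logarithmic factor in Theorem 1, the optimal dependence on $\rho$, or the exact price of adaptation when $K=T^{1/2+o(1)}$.

## Appendix A: Proof of Lemma 1

The function $\phi$ satisfies $\phi(0)=0$ and
$$
\nabla\phi\ge0,\qquad \|\nabla\phi\|_1\le\Lambda,\qquad
z^\top\nabla^2\phi\,z\le\Lambda\beta\|z\|_\infty^2, \tag{7}
$$
$$
\phi(y)\ge\Lambda\Bigl[\max_jy_j\Bigr]_+-\frac\Lambda\beta\ln(em). \tag{8}
$$
The Hessian bound holds because the quadratic form equals $\Lambda\beta$ times the variance of a random variable supported on $\{0,z_1,\dots,z_m\}$.

*Convexity.* Let $h(x)=-\phi(Q_t-Z_t(x))$, and let $\bar x=\theta x+(1-\theta)x'$ for $x,x'\in\mathcal X_t$ and $\theta\in[0,1]$. Convexity of $Z_t$, monotonicity of $\phi$, and (7) give
$$
\begin{aligned}
h(\bar x)&\le-\phi\bigl(Q_t-\theta Z_t(x)-(1-\theta)Z_t(x')\bigr)\\
&\le\theta h(x)+(1-\theta)h(x')+\tfrac12\Lambda\beta B^2\,\theta(1-\theta)\|x-x'\|^2 .
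\end{aligned}
$$
Since $\Lambda\beta B^2=1/(2\eta)$, the function $h+\psi/(2\eta)$ is convex. Thus $\Psi_t-\psi/(2\eta)$ is convex, which proves the first claim. Writing $\Psi_t^*=\min_{\mathcal X_t}\Psi_t$, we obtain
$$
\Psi_{t-1}(x)\ge\Psi_{t-1}^*+\frac{\|x-x_t\|^2}{4\eta}\qquad\text{for }x\in\mathcal X_{t-1}. \tag{9}
$$

*One round.* Fix $x\in\mathcal X_t\subseteq\mathcal X_{t-1}$. By (1),
$$
Q_t-Z_t(x)\le Q_{t-1}-Z_{t-1}(x)+g_t(x_t)-g_t(x).
$$
By monotonicity and the mean value theorem, there is a vector $\lambda\ge0$, depending on $x$, with $\|\lambda\|_1\le\Lambda$ and
$$
\Psi_t(x)\ge\Psi_{t-1}(x)+f_t(x)+\langle\lambda,g_t(x)-g_t(x_t)\rangle. \tag{10}
$$
Using (9) and the Lipschitz conditions,
$$
\begin{aligned}
\Psi_t(x)&\ge\Psi_{t-1}^*+f_t(x_t)+\frac{\|x-x_t\|^2}{4\eta}-(1+\Lambda)\|x-x_t\|\\
&\ge\Psi_{t-1}^*+f_t(x_t)-\eta(1+\Lambda)^2 .
\end{aligned} \tag{11}
$$

*Summation.* Because $Z_s\ge0$, we have $\Psi_s^*\ge0$. Minimize (11) over $x$, sum over the phase, and use $\Psi_t^*\le\Psi_t(u)$. With (8) and $Z_t(u)\le B$, this bounds the left side of (5) by
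$$
\frac{D^2}\eta+\Lambda B+2\eta\Lambda^2B^2\ln(em)+\eta(1+\Lambda)^2T .
$$
The first three terms are at most $\Lambda H$, $\Lambda H$, and $2\Lambda H$. The last equals $\Lambda H(\Lambda_0/\Lambda+\Lambda_0)^2\le4\Lambda H$. ∎

## Appendix B: Proofs of Theorems 1 and 2

Fix $u\in\mathcal X_T$. By Lemma 1, every phase has regret at most $8\Lambda H$, and every completed phase has regret at most $-8\Lambda H$. Throughout a phase, $Q_{t,j}\le16H+1\le17H$.

*Theorem 1.* Index the phases by $p=0,\dots,P$. All but possibly the last are completed, so
$$
\operatorname{Reg}_T(u)\le8\Lambda_0H\Bigl(2^P-\sum_{p<P}2^p\Bigr)=8D\sqrt T .
$$
The regret of any phase is at least $-2T$. Phase $p$ can therefore be completed only if $2^p\le\sqrt T/4$. It follows that there are at most $\log_2T$ phases, each adding at most $17H$ to any cumulative cost.

*Theorem 2.* Each full period of safe play lowers every cumulative cost by at least $17H$. The following phase raises it by at most $17H$, so $\operatorname{Vio}_T=0$.

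A period of safe play has regret at most $2\lceil17H/\rho\rceil\le36H/\rho$, and a completed phase has regret at most $-40H/\rho$. Every such pair thus has negative regret. The last, possibly incomplete, pair has regret at most $36H/\rho+40H/\rho$. ∎

## Appendix C: Proof of Theorem 3

*The policy.* For each $k\in[T]$, let $\mathcal X_t^k$ be the set of Example 1 for episode length $k$. It contains $x^\circ$. Let $Z_t^k$ be the sum in (2) for this length, without the additive constant. Then $Z_0^k=0$, (1) holds, and $Z_t^k$ is convex, $k$-Lipschitz, and bounded by $k$ in absolute value.

Let $\Omega_t$ be the compact convex set of triples $(w,v,\theta)$, where $w$ is a distribution on $[T]$, $v_k\in w_k\mathcal X_t^k$ for each $k$, and $\theta\in[0,1]$. Such a triple represents the action $x=\sum_kv_k\in\mathcal X$. With $\Lambda=2/\rho$ and $Q_t=\sum_{\tau\le t}g_\tau(x_\tau)$, define
$$
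\Psi_t(w,v,\theta)=\sum_{\tau\le t}f_\tau(x)+\Lambda\Bigl(\sqrt T\|x\|^2-\theta Q_t+\sum_{k=1}^TJ_t^k(w_k,v_k,\theta)\Bigr).
$$
Here, for a scalar weight $w$,
$$
J_t^k(w,v,\theta)=\theta wZ_t^k(v/w)+k\Bigl(\frac{\|v\|^2}w+w\theta^2+25\bigl(w\ln(wk^3)-w+k^{-3}\bigr)\Bigr),
$$
extended to $w=0$ by continuity. The expression multiplying $k$ is nonnegative.

Let $\sigma\ge0$ be the first time $t$ at which either $t=T$ or $Q_t+1>\rho(T-t-1)$. For $t<\sigma$, the action $x_{t+1}$ is the one represented by a minimizer of $\Psi_t$ on $\Omega_t$. After time $\sigma$, the policy plays $x^\circ$.

*Convexity.* On $\mathcal X$, the function $Z_t^k$ is the supremum of supporting affine functions $z(y)=a+\langle b,y\rangle$ with $\|b\|\le k$. Each satisfies $|z|\le3k$ on the unit ball. Since $\theta w\ge0$, it suffices to prove convexity of $J_t^k$ with $z$ in place of $Z_t^k$.

Take $w>0$ and a direction $(\dot w,\dot v,\dot\theta)$. Put $y=v/w$ and $\zeta=(\dot v-\dot wy)/w$. The second derivative in this direction is
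$$
2\dot\theta\bigl(\dot w\,z(y)+w\langle b,\zeta\rangle\bigr)
+k\Bigl(2w\|\zeta\|^2+2w\dot\theta^2+4\theta\dot w\dot\theta+\frac{25\dot w^2}w\Bigr).
$$
It is at least
$$
kw\bigl(2\|\zeta\|^2-2|\dot\theta|\|\zeta\|+\dot\theta^2\bigr)
+k\Bigl(w\dot\theta^2-10|\dot\theta\dot w|+\frac{25\dot w^2}w\Bigr)\ge0 .
$$
Thus $\Psi_t-\Lambda\sqrt T\|x\|^2$ is convex. Writing $\Psi_t^*=\min_{\Omega_t}\Psi_t$, for $1\le t\le\sigma$ we obtain
$$
\Psi_{t-1}\ge\Psi_{t-1}^*+\Lambda\sqrt T\|x-x_t\|^2\qquad\text{on }\Omega_{t-1}.
$$

*Regret up to time $\sigma$.* On $\Omega_t\subseteq\Omega_{t-1}$, (1) and Jensen's inequality give
$$
\Psi_t-\Psi_{t-1}\ge f_t(x)+\Lambda\theta\bigl(g_t(x)-g_t(x_t)\bigr)\ge f_t(x_t)-2\Lambda\|x-x_t\|.
$$
Consequently, $\Psi_t^*\ge\Psi_{t-1}^*+f_t(x_t)-\Lambda/\sqrt T$. Also, $\Psi_0^*\ge0$.

For $u\in\mathcal C_K$, evaluate $\Psi_\sigma$ at $w=e_K$, $v_K=u$, and $\theta=\mathbf 1\{Q_\sigma>0\}$. Since $25\sum_kk^{-2}<42$,
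$$
\operatorname{Reg}_\sigma(u)+\Lambda[Q_\sigma]_+\le\Lambda\bigl(2\sqrt T+3K+75K\ln K+42\bigr). \tag{12}
$$

*The remaining rounds.* If $\sigma\ge1$, the stopping condition failed at time $\sigma-1$, so $Q_\sigma\le\rho(T-\sigma)$. This inequality also holds for $\sigma=0$. The safe rounds therefore make the total cost nonpositive.

By the stopping condition, their regret is at most $2(T-\sigma)\le\Lambda[Q_\sigma]_++2\Lambda$. Adding this to (12) and using $3K+44\le75K$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

The bounds are trivial if $\iota>NT$, so assume otherwise. Set
$$
\gamma=\sqrt{\iota/(NT)},\qquad E=\iota/\gamma=\sqrt{NT\iota},\qquad S=2NT .
$$

*The policy.* Draw $A_t$ from $p_t=\sum_kx_t(k)\xi_t^k$, and let $\kappa_t=1/(p_t(A_t)+\gamma)$. Define linear functions on the simplex by
$$
\hat f_t(e_k)=\kappa_t\xi_t^k(A_t)\ell_t(A_t),\qquad
\hat g_{t,j}(e_k)=\kappa_t\xi_t^k(A_t)c_{t,j}(A_t)-b_j .
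$$
Run the policy of Theorem 1 on these estimates, using the record of Example 2 with size $B+E$, and with $S$ replacing $T$ in (3). If all experts are discarded, play arbitrarily.

*Concentration.* This step follows [8]. For any $y_t\in[0,1]^N$ determined before $A_t$ is drawn, the inequality $z/(1+z)\le\ln(1+z)$ yields
$$
\exp\bigl(\gamma\kappa_ty_t(A_t)\bigr)\le1+\gamma y_t(A_t)/p_t(A_t).
$$
The conditional expectation of the right side is at most $\exp(\gamma\sum_ay_t(a))$. By Markov's inequality, for a fixed interval $I$, with probability at least $1-e^{-\iota}$,
$$
\sum_{t\in I}\Bigl(\kappa_ty_t(A_t)-\sum_ay_t(a)\Bigr)\le E .
$$
Apply this on all intervals to $y_t(a)=\xi_t^i(a)\ell_t(a)$ and $y_t(a)=\xi_t^i(a)c_{t,j}(a)$, and on $[T]$ to $y_t\equiv1$. With probability at least $1-\delta$, the estimates for expert $i$ exceed the true values by at most $E$ on every interval, and $\sum_t\kappa_t\le S$. Work on this event. If expert $i$ has burst at most $B$, it is then never discarded.

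*Stability.* In Appendix A, the Lipschitz constants of the losses and costs were used only in (11). We replace that step.

The function $\Psi_{t-1}-\psi/\eta$ is Lipschitz, so the entropy forces $x_t$ into the relative interior of $\mathcal X_{t-1}$. Since $\Psi_{t-1}-\psi/(2\eta)$ is convex, (9) strengthens to
$$
\Psi_{t-1}(x)\ge\Psi_{t-1}^*+\frac{\mathrm{KL}(x\|x_t)}{2\eta}.
$$
The allowances cancel in (10). The remaining loss vector has entries $v(k)=\hat f_t(e_k)+\sum_j\lambda_j(\hat g_{t,j}(e_k)+b_j)$, which satisfy $0\le v(k)\le(1+\Lambda)\kappa_t\xi_t^k(A_t)$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$
\begin{aligned}
\langle v,x_t-x\rangle-\frac{\mathrm{KL}(x\|x_t)}{2\eta}
&\le\langle v,x_t\rangle+\frac1{2\eta}\ln\sum_kx_t(k)e^{-2\eta v(k)}\\
&\le\eta\sum_kx_t(k)v(k)^2\le\eta(1+\Lambda)^2\kappa_t .
\end{aligned}
$$
Because $\sum_t\kappa_t\le S$, Lemma 1 holds for the estimates with
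$$
H=D\bigl(\sqrt S+(B+E)\sqrt{\ln(em)}\bigr).
$$

*Conclusion.* We have $\hat g_{t,j}(x_t)\le1$, and the estimated regret of a phase against $i$ is at least $-(T+E)\ge-S$. Appendix B therefore bounds the estimated regret by $8D\sqrt S$ and the estimated violation by $17H\log_2S$.

The learner's realized loss and net costs exceed $\hat f_t(x_t)$ and $\hat g_{t,j}(x_t)$ by at most $\gamma\kappa_t$ per round. These excesses total at most $\gamma S=2E$. The true regret is thus at most $8D\sqrt S+3E$, and the true violation is at most $17H\log_2S+2E$. ∎

## Appendix E: Proof of Theorem 5

*Part (a).* The construction repeats a two-continuation argument of the kind used in [1]. Let $\mathcal X=\{x\ge0:x(1)+x(2)\le1\}$ and
$$
g_t(x)=\tfrac12\bigl(a_tx(1)-x(2)\bigr),\qquad
f_t(x)=\tfrac12\bigl(-\pi_ta_tx(1)+x(2)\bigr),
$$
with $a_t\in\{-1,0,1\}$ and price $\pi_t\in[0,1]$. The point $(0,1)$ is safe with margin $1/2$. The origin belongs to $\mathcal C_1$ and has zero loss. Call a round *idle* if $a_t=0$.

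Let $n=\lfloor K/2\rfloor$. A cycle has $n$ rounds with $(a_t,\pi_t)=(1,2/3)$, then $n$ rounds with $(a_t,\pi_t)=(-1,1/3)$, and then one idle round if $K$ is odd. The sequence consists of $q$ cycles followed by idle rounds.

The sum of $a_t$ over a full period is zero, and its sum over any suffix of a cycle is nonpositive. Hence $u=(1,0)\in\mathcal C_K$. Its total loss is $-qn/6$.

Let $P_t=-\mathbb E\sum_{\tau\le t}f_\tau(x_\tau)$ and $Q_t=\mathbb E\sum_{\tau\le t}g_\tau(x_\tau)$ on this sequence. Define
$$
Y_t(\pi)=R_1+V+P_t-\pi Q_t .
$$
Consider the alternative sequence that is idle after time $t$. The policy behaves identically on both sequences up to that time. In idle rounds, $f_\tau=-g_\tau\ge0$. If $y\ge0$ is the expected loss after time $t$ on the alternative sequence, the assumed guarantees give
$$
Q_t-y\le V,\qquad y-P_t\le R_1 .
$$
Therefore $Y_t(0)\ge0$ and $Y_t(1)\ge0$. Since $Y_t$ is affine,
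$$
Y_t(\tfrac13)\le2Y_t(\tfrac23),\qquad Y_t(\tfrac23)\le2Y_t(\tfrac13),\qquad Y_t(0)\le\tfrac32Y_t(\tfrac13).
$$

In a round that is idle or has price $\pi$, the value $Y_t(\pi)$ changes by $-(1-\pi)\mathbb E[x_t(2)]/2\le0$. Initially $Y_0\equiv R_1+V$, and the price changes $2q-1$ times. It follows that
$$
P_T\le Y_T(0)\le\tfrac32\,2^{2q-1}(R_1+V)\le4^q(R_1+V).
$$
Since $R_K\ge qn/6-P_T$, this proves (6).

*Part (b).* Index the coordinates by $0,\dots,T$, and draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_T$. Set
$$
f_t(x)=-x(0),\qquad g_t(x)=\tfrac12\bigl(x(0)/\sqrt T-\varepsilon_tx(t)\bigr).
$$
The unit vector with $u(0)=1/\sqrt2$ and $u(t)=\varepsilon_t/\sqrt{2T}$ has zero cost in every round. The regret guarantee thus implies $\mathbb E\sum_tx_t(0)\ge T/\sqrt2-R_1$. Since $x_t$ is independent of $\varepsilon_t$,
$$
V\ge\mathbb E\sum_tg_t(x_t)=\frac1{2\sqrt T}\,\mathbb E\sum_tx_t(0)\ge\sqrt{T/8}-\frac{R_1}{2\sqrt T}.\qquad∎
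$$

## AI Statement

The results and text of this paper were produced by an AI system. The proofs have not been independently reviewed.
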